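\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Id}{\bm I}
\newcommand{\q}{\bm q}
\newcommand{\vv}{\bm v}
\newcommand{\z}{\bm z}
\newcommand{\kk}{\bm k}
\newcommand{\K}{\bm K}
\newcommand{\X}{\bm X}
\newcommand{\A}{\bm A}
\newcommand{\G}{\bm G}
\newcommand{\Lam}{\bm\Lambda}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\tr}{\operatorname{tr}}

\title{Decentralized Gain Learning for Voltage Control under Time-Varying Loads via Local Trajectory Echoes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
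Volt/VAR gains need retuning because loads change. Dong and Cui showed that in the LinDistFlow model each bus can read its component of a system-level gradient off its own voltage record, but their identity needs constant loads, a linear controller and one particular cost. We lift these three restrictions at the price of a probing signal: each bus plays a scaled, time-reversed echo of its record into the feeder. The result covers differentiable local controllers, and costs made of differentiable bus-wise terms and two network quadratic terms. The local estimate equals the gradient if the load is constant during the echo. If the buses share one random sign, its mean equals the gradient for every load sequence that does not depend on that sign. Neither probing nor randomization can be omitted in general. For the original controller and cost, under stationary linear load processes with exponentially decaying memory and completely monotone covariance, we prove that the steady-state objective is convex in the gains. A deterministic, communication-free algorithm then converges to the global optimum. Its regret is $O(N\sqrt n)$ on $N$ buses over $n$ steps, for fixed conditioning, stability margin and load bounds. When regret is measured in control actions, this order is optimal even among centralized learners.
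\end{abstract}

\section{Introduction}

Solar generation, vehicle charging and data centers move distribution voltages on time scales that mechanical regulators cannot follow. Inverters are fast enough, and local Volt/VAR rules let them act without a communication network~\cite{farivar,zhu}. How well such a rule performs depends on its gains. Good gains depend in turn on the feeder and on the statistics of the loads, and an inverter knows neither.

Learning the gains from data usually requires the agents to exchange information, for example to estimate a common cost~\cite{li}. Dong and Cui~\cite{dong} found an exception. For the incremental linear controller and the voltage cost weighted by the inverse reactance matrix, each gradient component is a self-convolution of the local voltage trajectory. Their identity assumes that the loads stay constant. When the loads move, the update direction has an error, and their convergence theorem bounds only the average squared change of the gains. They leave other objectives and global convergence as future work.

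Gradients can also be measured by experiment. Iterative feedback tuning feeds a recorded error back as a reference signal~\cite{ift}. Learning control obtains adjoints from time-reversed runs~\cite{ye}, with randomized versions for multivariable plants~\cite{aarnoudse}. Closest to our mechanism, Hermans et al.~\cite{hermans} backpropagate through a reciprocal linear medium with nonlinear feedback, and B\"osch et al.~\cite{bosch} give a general theory of such physical adjoints. These adjoint experiments replace the forward drive by an adjoint source, whereas the loads of a feeder cannot be switched off. The estimator of Tuxbury and Lin~\cite{tuxbury} works under noise, but it uses residuals with respect to the drift and a calibrated noise covariance, which a single bus does not have.

This paper shows that the gradient remains locally measurable while unknown loads keep moving, and that this leads to global optimality. We work in the LinDistFlow model with exact measurements and synchronized clocks.

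\begin{itemize}
\item Theorem~\ref{thm:gradient} extends local gradient recovery to arbitrary load sequences, differentiable local controllers, and costs that may include any differentiable bus-wise penalty. It uses $2T+1$ samples for a horizon $T$, against $2T$ in~\cite{dong}. Unlike~\cite{dong}, it probes the feeder, and under moving loads it is exact in the mean over one shared random sign. Proposition~\ref{prop:limits} shows that both concessions are unavoidable.
\item Theorem~\ref{thm:convex} shows that the steady-state version of the problem in~\cite{dong} is convex for a class of mean-reverting loads with arbitrary spatial correlation. Convexity was known for symmetric consensus networks driven by white noise~\cite{xiao}. For colored loads it can fail.
\item Theorem~\ref{thm:regret} gives, for that class, convergence to the globally optimal gains with regret $O(N\sqrt n)$ in both cost and control actions. The constant depends on conditioning, stability margin, regularization and load bounds. Theorem~\ref{thm:lower} gives a matching lower bound on the action regret, valid even with unlimited communication.
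\end{itemize}

Beyond the adjoint experiment of~\cite{hermans}, we borrow demodulation by a random sign from stochastic approximation~\cite{spall}. The lower bound follows the idea of Simchowitz and Foster~\cite{simchowitz} of perturbing a system so that its closed loop is unchanged.

\textbf{Notation.} Bold symbols are vectors and matrices, and $\odot$ is the entrywise product. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\bm e_i$ is the $i$-th basis vector.

\section{Network Model and Controller Design}

\subsection{Model}

A radial feeder has a slack bus and $N$ further buses. Let $\vv_t\in\R^N$ be the \emph{deviation} of the voltages from their references, and let $\q_t$ be the controlled reactive injections. The LinDistFlow model~\cite{zhu} reads
\begin{equation}\label{eq:model}
\vv_t=\X\q_t+\z_t .
\end{equation}
Here $X_{ij}$ is the total reactance of the lines shared by the paths from the slack bus to $i$ and to $j$, so $\X=\X^\top\succ0$. The exogenous term $\z_t$ is an invertible affine function of the active injections, and we call it the load. Bus $i$ sees only $v_{t,i}$ and $q_{t,i}$.

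\subsection{Local Volt/VAR Feedback Controller}

Each bus applies a continuously differentiable rule
\begin{equation}\label{eq:policy}
q_{t+1,i}=\pi_i(q_{t,i},v_{t,i},k_i)
\end{equation}
with a tunable parameter $k_i$. This includes droop curves, leaky integrators, and smoothed deadbands and saturations. The controller of~\cite{dong} is the linear case
\begin{equation}\label{eq:linear}
\q_{t+1}=\q_t-\K\vv_t,\qquad \K:=\Diag(\kk),
\end{equation}
for which we write $\A:=\Id-\X\K$.

\subsection{System Level Gain Optimization}

For known weights $\beta_1,\beta_2$ and continuously differentiable functions $\phi_i$, consider the stage cost
\begin{equation}\label{eq:stage}
\ell(\vv,\q):=\beta_1\vv^\top\X^{-1}\vv+\beta_2\q^\top\X\q+\sum_{i=1}^N\phi_i(v_i,q_i).
\end{equation}
The $\phi_i$ can express squared deviations, soft voltage limits or reactive power prices. With $\q_0$ and the load sequence held fixed, the objective is
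\begin{equation}\label{eq:objective}
J(\kk):=\frac1T\sum_{t=1}^T\ell(\vv_t,\q_t)+\kk^\top\Lam\kk,
\end{equation}
where $\Lam:=\frac12\Diag(\lambda_1,\dots,\lambda_N)\succ0$. The gains range over a box $\calD:=\prod_i[k_i^{\min},k_i^{\max}]$.

We call the controller~\eqref{eq:linear} with $\ell=\vv^\top\X^{-1}\vv$ the \emph{basic case}. With constant loads it is the problem of~\cite{dong}, up to rescaling $J$ and $\Lam$ by $T$. Section~\ref{sec:update} states the gradient theorem and the algorithm, and Section~\ref{sec:opt} analyzes them.

\section{Decentralized Gain Update}\label{sec:update}

\subsection{Decentralized Gradient Decomposition}

The adjoint recursion for~\eqref{eq:objective} is local except for one multiplication by $\X$ per step. By~\eqref{eq:model}, the feeder carries out that multiplication whenever the buses change their injections. This suggests a round with two phases.

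\emph{Recording.} The buses run~\eqref{eq:policy} up to time $T$. For $0\le t\le T$, bus $i$ stores the partial derivatives $\pi^q_{t,i},\pi^v_{t,i},\pi^k_{t,i}$ of $\pi_i$ at $(q_{t,i},v_{t,i},k_i)$, together with
\begin{align*}
g_{t,i}&:=2\beta_2q_{t,i}+\partial_v\phi_i(v_{t,i},q_{t,i}),\\
h_{t,i}&:=2\beta_1v_{t,i}+\partial_q\phi_i(v_{t,i},q_{t,i}).
\end{align*}
It also picks a baseline $(\bar q_i,\bar v_i)$ as a function of its record.

\emph{Echo.} Let $s\ne0$ be a common amplitude and write $t':=2T+1-t$. Starting from $y_{T+1,i}=0$, for $t=T,\dots,1$, bus $i$ injects and computes at time $t'$
\begin{equation}\label{eq:echo}
\begin{aligned}
q_{t',i}&=\bar q_i+s\,(g_{t,i}+\pi^v_{t,i}\,y_{t+1,i}),\\
y_{t,i}&=h_{t,i}+\pi^q_{t,i}\,y_{t+1,i}+(v_{t',i}-\bar v_i)/s .
\end{aligned}
\end{equation}
Its update direction is
\begin{equation}\label{eq:direction}
d_i:=\frac1T\sum_{t=1}^T\pi^k_{t-1,i}\,y_{t,i}+\lambda_ik_i .
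\end{equation}

\begin{theorem}\label{thm:gradient}
Fix any controller~\eqref{eq:policy}, stage cost~\eqref{eq:stage}, initial injection $\q_0$, and load sequence $\z_0,\dots,\z_{2T}$. Then
\begin{equation}\label{eq:main}
\bm d=\nabla J(\kk)+\bm\eta/s\qquad\text{for all }s\neq0,
\end{equation}
where $\bm\eta$ does not depend on $s$. Moreover:
\begin{enumerate}
\item[(i)] If $(\bar\q,\bar\vv)=(\q_T,\vv_T)$ and $\z_T=\dots=\z_{2T}$, then $\bm d=\nabla J(\kk)$.
\item[(ii)] If $s=\pm s_0$ with equal probabilities, for any $s_0>0$, then $\EE\,\bm d=\nabla J(\kk)$.
\end{enumerate}
\end{theorem}

No limit $s\to0$ is taken. Part (i) allows the load to move during the recording. Part (ii) makes no statistical assumption on the load, and its target is the gradient for the load that actually occurred. The load must only not react to the sign. The signs can be stored in the inverters in advance, so no message is sent during operation.

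\subsection{Algorithm}

In general, \eqref{eq:echo} replaces the control law during the echo. In the basic case, regulation can continue. Take $s=\epsilon/2$ and $(\bar\q,\bar\vv)=(\q_T-\K\vv_T,\bm0)$. Since $\pi^q_{t,i}=1$, $\pi^v_{t,i}=-k_i$, $\bm g_t=\bm0$ and $\bm h_t=2\vv_t$, subtracting consecutive injections in~\eqref{eq:echo} gives
\begin{equation}\label{eq:linearecho}
q_{t+1,i}=q_{t,i}-k_i\,(v_{t,i}+\epsilon\,v_{2T+1-t,i}),\qquad t>T.
\end{equation}
This is the usual controller with its reference shifted by the reversed record. Also $\bm y_t=2\sum_{j=t}^T(\vv_j+\vv_{j'}/\epsilon)$ and $\sum_{t=1}^{j}\pi^k_{t-1,i}=(q_{j,i}-q_{0,i})/k_i$. Hence
\begin{equation}\label{eq:lineardirection}
d_i=\frac{2}{k_iT}\sum_{j=1}^T(q_{j,i}-q_{0,i})\Bigl(v_{j,i}+\frac{v_{2T+1-j,i}}{\epsilon}\Bigr)+\lambda_ik_i .
\end{equation}

Algorithm~\ref{alg} uses this direction with lengthening rounds and a fading echo. It is intended for stationary loads, for which time averaging takes the place of the random sign. Apart from the admissible gain interval, none of its parameters depends on the feeder or the loads.

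\begin{algorithm}[t]
\caption{Echo Gain Update at Bus $i$}\label{alg}
\begin{algorithmic}[1]
\Require $\lambda_i>0$ and $k_i^{(1)}\in[k_i^{\min},k_i^{\max}]$
\For{$m=1,2,\dots$}
\State Set $T=m^3$, $\epsilon=1/m$, $k_i=k_i^{(m)}$
\State For $t=0,\dots,T$, measure $v_{t,i}$ and apply~\eqref{eq:linear}
\State For $t=T+1,\dots,2T$, measure $v_{t,i}$ and apply~\eqref{eq:linearecho}
\State Compute $d_i$ from~\eqref{eq:lineardirection} and project:
\[
k_i^{(m+1)}=\Pi_{[k_i^{\min},k_i^{\max}]}\Bigl(k_i-\frac{4\,d_i}{\lambda_im}\Bigr)
\]
\State Relabel time $2T+1$ as time $0$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Optimization Interpretation}\label{sec:opt}

We first prove Theorem~\ref{thm:gradient} and then turn to the long-run behavior of Algorithm~\ref{alg}.

\subsection{Decentralized Gradient Derivation}

Let $\bm P^q_t$ and $\bm P^v_t$ be diagonal with entries $\pi^q_{t,i}$ and $\pi^v_{t,i}$, and put $\bm M_t:=\bm P^q_t+\bm P^v_t\X$. By~\eqref{eq:model} and~\eqref{eq:policy}, the derivative $\dot\q_t:=\partial\q_t/\partial k_i$ obeys
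\[
\dot\q_0=\bm0,\qquad \dot\q_{t+1}=\bm M_t\dot\q_t+\pi^k_{t,i}\bm e_i .
\]
The gradient of $\q\mapsto\ell(\X\q+\z_t,\q)$ at $\q_t$ is $\bm h_t+\X\bm g_t$. Define $\bm\mu_{T+1}=\bm0$ and
\begin{equation}\label{eq:adjoint}
\bm\mu_t=\bm h_t+\X\bm g_t+\bm M_t^\top\bm\mu_{t+1}.
\end{equation}
Summation by parts gives
\[
\sum_{t=1}^T(\bm h_t+\X\bm g_t)^\top\dot\q_t=\sum_{t=1}^T\bm\mu_t^\top(\dot\q_t-\bm M_{t-1}\dot\q_{t-1}),
\]
and therefore
\begin{equation}\label{eq:adjointgrad}
\frac{\partial J}{\partial k_i}=\frac1T\sum_{t=1}^T\pi^k_{t-1,i}\,\mu_{t,i}+\lambda_ik_i .
\end{equation}
It remains to compare the echo with the adjoint.

\begin{lemma}\label{lem:echo}
Define $\bm\nu_{T+1}=\bm0$ and $\bm\nu_t=\bm M_t^\top\bm\nu_{t+1}+\X\bar\q+\z_{t'}-\bar\vv$. Then $\bm y_t=\bm\mu_t+\bm\nu_t/s$ for $1\le t\le T$.
\end{lemma}

\begin{proof}
By~\eqref{eq:model} and the first line of~\eqref{eq:echo},
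\[
\vv_{t'}=s\X(\bm g_t+\bm P^v_t\bm y_{t+1})+\X\bar\q+\z_{t'} .
\]
Symmetry of $\X$ gives $\bm P^q_t+\X\bm P^v_t=\bm M_t^\top$. The second line of~\eqref{eq:echo} thus becomes
\[
\bm y_t=\bm h_t+\X\bm g_t+\bm M_t^\top\bm y_{t+1}+(\X\bar\q+\z_{t'}-\bar\vv)/s,
\]
and the claim follows by backward induction.
\end{proof}

Lemma~\ref{lem:echo} and~\eqref{eq:adjointgrad} yield~\eqref{eq:main} with $\eta_i=T^{-1}\sum_t\pi^k_{t-1,i}\nu_{t,i}$. This number is determined by the recording and the load, so it does not depend on $s$. In case (i), $\X\bar\q+\z_{t'}-\bar\vv=\z_{t'}-\z_T=\bm0$, so $\bm\eta=\bm0$. In case (ii), $\EE[1/s]=0$. This proves Theorem~\ref{thm:gradient}.

In the basic case $\bm M_t^\top=\A$, and~\eqref{eq:adjointgrad} reads
\begin{equation}\label{eq:basicgrad}
\nabla J(\kk)=2\Lam\kk-\frac2T\sum_{1\le t\le j\le T}\vv_{t-1}\odot\A^{j-t}\vv_j .
\end{equation}
With constant loads and no echo, $\A^{j-t}\vv_j=\vv_{2j-t}$, which recovers the self-convolution of~\cite{dong}.

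\subsection{Projected Gradient Descent}

From here on we consider the basic case, except in Proposition~\ref{prop:limits}(a). We use three assumptions, with constants $\rho\in(0,1)$ and $C_0$.

\begin{assumption}\label{as:gain}
For every $\kk\in\calD$, the symmetric matrix $\bm S:=\Id-\X^{1/2}\K\X^{1/2}$ satisfies $\|\bm S\|\le\rho$.
\end{assumption}

\begin{assumption}\label{as:load}
The load is $\z_t=\bar\z+\sum_{j\ge0}\bm\Psi_j\bm\xi_{t-j}$ with $\|\bm\Psi_j\|\le C_0\rho^j$. The vectors $\bm\xi_t$ are i.i.d., with independent coordinates of mean $0$, variance $1$ and fourth moment at most $C_0$. The initial injection is a function of $(\bm\xi_t)_{t\le0}$, and $\EE\|\q_0+\X^{-1}\bar\z\|^2\le C_0N$.
\end{assumption}

\begin{assumption}\label{as:cm}
The symmetric part $\bm\Gamma_r$ of $\operatorname{Cov}(\z_{t+r},\z_t)$ is completely monotone. That is, $\bm\Gamma_r=\int_{[0,1]}\theta^r\,\bm W(d\theta)$ for all $r\ge0$, where $\bm W$ is a measure with positive semidefinite matrix values and $0^0=1$.
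\end{assumption}

By compactness, Assumption~\ref{as:gain} holds for some $\rho$ exactly when $\bm0\prec\K\prec2\X^{-1}$ on $\calD$, which is the condition in~\cite{dong}. The load conditions hold, for example, when the injections are arbitrary linear combinations of finitely many independent Gaussian white noises and sampled Ornstein--Uhlenbeck processes, each with its own time constant.

Throughout, $C$ denotes constants that depend only on $\rho$, $C_0$ and upper bounds for $\|\X\|$, $\|\X^{-1}\|$, $\lambda_i$ and $1/\lambda_i$. They have no other dependence on $N$, although these quantities may themselves deteriorate on long feeders. Since $\A=\X^{1/2}\bm S\X^{-1/2}$, we have $\|\A^r\|\le C\rho^r$. Also $\|\K\|,\|\K^{-1}\|\le C$.

Let $\hat\vv_t$ be the stationary solution of~\eqref{eq:model} and~\eqref{eq:linear} for a fixed gain. The steady-state objective is
\[
\bar J(\kk):=V(\kk)+\kk^\top\Lam\kk,\qquad V(\kk):=\EE[\hat\vv_t^\top\X^{-1}\hat\vv_t].
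\]
The series defining $\hat\vv_t$ and its derivatives converge geometrically in mean square, and $\partial\hat\vv_t/\partial k_i=-\sum_{r\ge0}\A^r\X\bm e_i\hat v_{t-1-r,i}$. The identity $\X^{-1}\A^r\X=(\A^r)^\top$, as in~\cite{dong}, then gives
\begin{equation}\label{eq:statgrad}
\nabla\bar J(\kk)=2\Lam\kk-2\sum_{r\ge0}\bm c_r,\quad \bm c_r:=\EE[\hat\vv_0\odot\A^r\hat\vv_{r+1}].
\end{equation}

\begin{theorem}\label{thm:convex}
Under Assumptions~\ref{as:gain}--\ref{as:cm}, $\bm0\preceq\nabla^2V\preceq C\Id$ on $\calD$. Hence $\bar J$ is strongly convex and has a unique minimizer $\kk^\star$ on $\calD$.
\end{theorem}

The proof is in Appendix~\ref{app:convex}, which also shows that Assumption~\ref{as:cm} cannot be dropped.

We now count time from the start of operation, and let $\kk_t$ be the gain in force at time $t$. Define the cost regret and the action regret by
\begin{align*}
\mathcal R_n&:=\EE\sum_{t=0}^{n-1}\bigl(\vv_t^\top\X^{-1}\vv_t+\kk_t^\top\Lam\kk_t\bigr)-n\bar J(\kk^\star),\\
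\mathcal A_n&:=\EE\sum_{t=0}^{n-1}\|\q_{t+1}-\q_t+\K^\star\vv_t\|^2 .
\end{align*}
Both are evaluated on the actual trajectory, so they include the effect of the echoes.

\begin{theorem}\label{thm:regret}
Under Assumptions~\ref{as:gain}--\ref{as:cm}, Algorithm~\ref{alg} satisfies, for all $m,n\ge1$,
\[
\EE\|\kk^{(m)}-\kk^\star\|^2\le\frac{CN}{m^2},\qquad \max\{\mathcal R_n,\mathcal A_n\}\le CN\sqrt n .
\]
\end{theorem}

The proof is in Appendix~\ref{app:regret}. The action regret is defined for any policy, whether or not it is organized around a gain. We can therefore compare Algorithm~\ref{alg} with \emph{centralized policies}, which choose $\q_{t+1}$ as any randomized function of $(\q_\tau,\vv_\tau)_{0\le\tau\le t}$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\lambda,C_0,n_0>0$ with the following property. Let $\calD=[\frac12,2]^N$, $\lambda_i=\lambda$ and $\rho=\frac78$. For every $N\ge1$, $n\ge n_0$ and centralized policy, there are a radial feeder with $\frac14\Id\preceq\X\preceq\frac12\Id$, a Gaussian load and an initial injection satisfying Assumptions~\ref{as:gain}--\ref{as:cm} for which $\mathcal A_n\ge cN\sqrt n$.
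\end{theorem}

The proof is in Appendix~\ref{app:lower}. On this class the minimax action regret is thus $\Theta(N\sqrt n)$, with or without communication. We claim no lower bound on $\mathcal R_n$, since a policy outside the family~\eqref{eq:linear} may cost less than every fixed gain.

\section{Case Study}\label{sec:case}

We study three small examples analytically to see what a local gradient method must use. A \emph{protocol} runs~\eqref{eq:linear} up to time $T$, chooses injections for a fixed number of further steps using all past measurements, and outputs an estimate.

\begin{proposition}\label{prop:limits}
For the controller~\eqref{eq:linear}, each of the following holds for a suitable $\Lam\succ0$ and a stabilizing gain.
\begin{enumerate}
\item[(a)] For $\ell=\|\vv\|^2$, $T=1$ and constant loads, two feeders have identical unprobed trajectories at all buses, while $\partial J/\partial k_1$ has opposite signs on them.
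\item[(b)] In the basic case with $T=2$, no protocol with finitely many random bits finds the sign of the gradient with probability one for all feeders and loads. In particular, no deterministic protocol is unbiased.
\item[(c)] In the basic case, two one-bus instances satisfying Assumptions~\ref{as:gain}--\ref{as:cm} have unprobed trajectories with the same law, while $\bar J'$ has opposite signs on them.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take $\kk=(3,1)^\top$, $\q_0=\bm0$, $\z_t=(1,-2)^\top$, and the star and the path with
\[
\X=\begin{pmatrix}1/12&0\\0&1/4\end{pmatrix},\qquad
\X=\begin{pmatrix}1/4&1/4\\1/4&5/8\end{pmatrix}.
\]
The eigenvalues of $\X\K$ lie in $\{1/4,9/8\}$. On both feeders $\X\K\vv_0=\vv_0/4$, so $\vv_t=(3/4)^t\vv_0$. However, $\partial\|\vv_1\|^2/\partial k_1=-2v_{0,1}(\X\vv_1)_1$ is $-1/8$ on the star and $3/8$ on the path. Take $\lambda_1<1/24$.

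(b) Take $N=1$, $k=1$, $\lambda=1/4$, $q_0=0$ and reactance $x\in\{1/2,3/2\}$. Fix an outcome of the bits that has positive probability. Let $q_t$ be the protocol's response to the voltages $1,0,1,0,0,\dots$. For either $x$, the fixed load sequence $z_t:=v_t-xq_t$ produces exactly this record, and hence the same output. By~\eqref{eq:basicgrad}, the gradient is $\lambda-(1-x)$, which is $-1/4$ or $3/4$.

(c) Let $w_t=\frac54w_{t-1}-\frac38w_{t-2}+\xi_t$ be stationary, with standard Gaussian $\xi_t$. For $a\in[\frac12,\frac34]$, take $\calD=[\frac12,2]$ and
\begin{equation}\label{eq:family}
x=1-a,\qquad z_t=w_t-aw_{t-1},\qquad q_0=-w_{-1}.
\end{equation}
Assumptions~\ref{as:gain} and~\ref{as:load} hold with $\rho=7/8$ and an absolute $C_0$. The Yule--Walker equations give
\[
\EE[w_0w_r]=\tfrac{32}5\bigl[\tfrac{12}7(\tfrac34)^r-\tfrac23(\tfrac12)^r\bigr],\qquad r\ge-1 .
\]
Passing from $w$ to $z$ multiplies the coefficient of $\theta^r$ by $(a-\theta)(a-1/\theta)$, for $r\ge0$. This factor is nonnegative for $\theta=\frac34$ and nonpositive for $\theta=\frac12$, so Assumption~\ref{as:cm} holds.

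Under $k=1$, induction gives $q_t=-w_{t-1}$ and $v_t=w_t-w_{t-1}$, whatever the value of $a$. Thus $\EE[v_0v_r]=\frac{32}5[\frac13(\frac12)^r-\frac17(\frac34)^r]$ for $r\ge1$. Since $\A=a$, \eqref{eq:statgrad} yields
\begin{equation}\label{eq:F}
\begin{aligned}
\bar J_a'(1)&=\lambda-2F(a),\\
F(a)&:=\frac{32}5\Bigl[\frac1{3(2-a)}-\frac3{7(4-3a)}\Bigr].
\end{aligned}
\end{equation}
Here $F(\frac12)=512/1575>0$. Moreover $F'<0$ on $[\frac12,\frac34]$, because $(4-3a)^2/(2-a)^2\le25/9<27/7$ there. Any positive $\lambda$ strictly between $2F(\frac34)$ and $2F(\frac12)$ gives opposite signs at the two endpoints.
\end{proof}

By (c), the error of the direction in~\cite{dong} under moving loads cannot be removed by processing the same fixed-gain data differently, even with an unlimited record.

\section{Conclusion}

A time-reversed echo lets each bus measure its component of a system-level gradient while the loads move, for a broad class of local controllers and costs. For the incremental linear controller with the reactance-weighted cost and the mean-reverting loads considered here, it leads to the globally optimal gains, and communication cannot improve the worst-case order of the action regret.

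The analysis relies on a constant symmetric sensitivity matrix, and it assumes that the inverters have the headroom to play the echo. The AC model, hard injection limits, and global convergence for the other costs in~\eqref{eq:stage} are not treated here.

\appendices

\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

Replacing $\q_t$ by $\q_t+\X^{-1}\bar\z$ and $\z_t$ by $\z_t-\bar\z$ changes neither the voltages nor the algorithm. In this appendix and the next we therefore take $\bar\z=\bm0$.

From $\X\q_{t+1}=\A\X\q_t-(\Id-\A)\z_t$ we obtain
\[
\X^{-1/2}\hat\vv_t=\sum_{j\ge0}b_j(\bm S)\X^{-1/2}\z_{t-j},
\]
where $b_0(a)=1$ and $b_j(a)=-(1-a)a^{j-1}$ for $j\ge1$. Each product $b_j(\bm S)b_l(\bm S)$ is symmetric, so only the symmetric parts of the covariances enter:
\begin{equation}\label{eq:series}
V(\kk)=\sum_{j,l\ge0}\tr\bigl[b_j(\bm S)b_l(\bm S)\X^{-1/2}\bm\Gamma_{|j-l|}\X^{-1/2}\bigr].
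\end{equation}
The series converges absolutely. By Assumption~\ref{as:cm},
\[
V(\kk)=\int\tr\bigl[f_\theta(\bm S)\,\X^{-1/2}\bm W(d\theta)\X^{-1/2}\bigr],
\]
where $f_\theta(a):=\sum_{j,l}b_j(a)b_l(a)\theta^{|j-l|}$. Summing the geometric series gives
\begin{align*}
f_\theta(a)&=1-\frac{2\theta(1-a)}{1-\theta a}+\frac{(1-a)(1+\theta a)}{(1+a)(1-\theta a)}\\
&=\frac{2(1-\theta)}{1+\theta}\Bigl[\frac1{1+a}+\frac\theta{1-\theta a}\Bigr].
\end{align*}
For $\theta\in[0,1]$, $f_\theta(\bm S)$ is thus a nonnegative combination of $(\Id+\bm S)^{-1}$ and $(\Id-\theta\bm S)^{-1}$. Both are inverses of positive definite matrices that are affine in $\kk$. The second derivative of $\bm B^{-1}$ in a symmetric direction $\bm H$ is $2\bm B^{-1}\bm H\bm B^{-1}\bm H\bm B^{-1}\succeq0$. Hence $V$ is convex.

For the upper bound, differentiate~\eqref{eq:series} twice along a unit vector $\bm x$. The derivative of $\bm S$ is $\bm H=-\X^{1/2}\Diag(\bm x)\X^{1/2}$, and $\|\bm H\|_F\le\|\X\|$. For any matrix $\bm B$ and $r\ge2$, the second derivative of $\tr[\bm S^r\bm B]$ is a sum of $r(r-1)$ traces, each with two factors $\bm H$. By Cauchy--Schwarz, each is at most $\rho^{r-2}\|\bm H\|_F^2\|\bm B\|$ in absolute value. The polynomial $b_jb_l$ has at most three monomials, with degrees between $j+l-2$ and $j+l$ and coefficients bounded by $2$. Since $\|\bm\Gamma_r\|\le C$, summing over $j,l$ gives $\|\nabla^2V\|\le C$. \hfill$\square$

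To see that Assumption~\ref{as:cm} is needed, take $N=1$, $x=1$ and $z_t=\xi_t-\xi_{t-3}$. With $a=1-k$, \eqref{eq:series} gives $V=-2a^2+4a-4+8/(1+a)$. This is strictly concave near $a=2/3$.

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

We first compare each round with a stationary trajectory. We then bound the error of the update direction, and finally sum a descent inequality over the rounds.

Fix a round $m$ and use its local time, with $T=m^3$ and $\epsilon=1/m$. Let $\calF$ be generated by the innovations up to local time $0$. The round's gain $\kk$ and initial injection $\q_0$ are $\calF$-measurable. Write $\|\bm Y\|_{L^2}:=(\EE\|\bm Y\|^2)^{1/2}$ and $\varrho:=(1+\rho)/2$.

Let $(\q^\circ_t,\vv^\circ_t)$ be the trajectory from $\q_0$ without the echo, so that
\begin{equation}\label{eq:unprobed}
\q^\circ_{t+1}=\A^\top\q^\circ_t-\K\z_t .
\end{equation}
For $0\le t\le2T+1$, the actual trajectory is $\vv_t=\vv^\circ_t+\epsilon\bm u_t$ and $\q_t=\q_t^\circ+\epsilon\X^{-1}\bm u_t$, where
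\begin{equation}\label{eq:u}
\bm u_t:=-\sum_{j=T+1}^{t-1}\A^{t-1-j}\X\K\vv^\circ_{2T+1-j}.
\end{equation}

Next, replace the innovations at times $t\le0$ by an independent copy, and call the resulting load $\hat\z_t$. Let $(\hat\q_t,\hat\vv_t)$ be the stationary solution for this load and the gain $\kk$. Given $\calF$, the stacked vector $\bm\chi_t:=(\hat\q_t,\hat\vv_t)$ is a moving average of independent innovations whose $j$-th coefficient has norm at most $C\varrho^j$. In particular,
\begin{equation}\label{eq:cov}
\bigl\|\EE[\bm\chi_t\bm\chi_l^\top\mid\calF]\bigr\|\le C\varrho^{|t-l|}.
\end{equation}

\begin{lemma}\label{lem:moments}
In every round and for $0\le t\le2T+1$, the vectors $\q^\circ_t,\vv^\circ_t,\bm u_t,\hat\q_t,\hat\vv_t$ have $L^2$ norm at most $C\sqrt N$, and
\begin{equation}\label{eq:coupling}
\|\q^\circ_t-\hat\q_t\|_{L^2}+\|\vv^\circ_t-\hat\vv_t\|_{L^2}\le C\sqrt N\varrho^t .
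\end{equation}
\end{lemma}

\begin{proof}
Each $\bm\Psi_j$ has $N$ rows, so $\|\bm\Psi_j\|_F\le C\sqrt N\rho^j$. Hence $\|\z_t\|_{L^2}\le C\sqrt N$ and $\|\z_t-\hat\z_t\|_{L^2}\le C\sqrt N\rho^t$.

Let $Q_m$ be $\|\q_0\|_{L^2}$ in round $m$. The bound $\|\A^r\|\le C\rho^r$ holds for every realization of the gain, so~\eqref{eq:unprobed} gives $\|\q^\circ_t\|_{L^2}\le C(\rho^tQ_m+\sqrt N)$. Then $\vv_t^\circ$ and $\bm u_t$ have $L^2$ norm at most $C(Q_m+\sqrt N)$, and
\[
Q_{m+1}\le C(\rho^{2m^3+1}+1/m)\,Q_m+C\sqrt N .
\]
The coefficient of $Q_m$ is below $1/2$ after at most $C$ rounds, and $Q_1\le C\sqrt N$. Thus $\sup_mQ_m\le C\sqrt N$. The bounds for $\hat\q_t$ and $\hat\vv_t$ follow from~\eqref{eq:cov}. Finally,
\[
\q^\circ_t-\hat\q_t=(\A^\top)^t(\q_0-\hat\q_0)-\sum_{j=0}^{t-1}(\A^\top)^{t-1-j}\K(\z_j-\hat\z_j),
\]
which together with~\eqref{eq:model} gives~\eqref{eq:coupling}.
\end{proof}

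The next lemma bounds the systematic error in the $\ell_1$ norm. This is what keeps the final bound linear in $N$.

\begin{lemma}\label{lem:error}
In round $m$, $\bm d=\nabla\bar J(\kk)+\bm\zeta+\bm e$, where
\[
\EE[\bm\zeta\mid\calF]=\bm0,\quad \EE\|\bm\zeta\|^2\le\frac{CN}m,\quad \EE\|\bm e\|_1\le\frac{CN}{m^2}.
\]
\end{lemma}

\begin{proof}
Substitute $\vv_{j'}=\vv^\circ_{j'}+\epsilon\bm u_{j'}$ into~\eqref{eq:lineardirection}. By~\eqref{eq:main}, the part that does not involve $1/\epsilon$ is the gradient~\eqref{eq:basicgrad}. Therefore
\[
\bm d=2\Lam\kk-\frac2T\G_1+\frac2{\epsilon T}\K^{-1}(\G_2-\G_3),
\]
where
\begin{align*}
\G_1&:=\sum_{1\le t\le j\le T}\vv^\circ_{t-1}\odot\A^{j-t}\vv^\circ_j,\qquad
\G_2:=\sum_{j=1}^T\q^\circ_j\odot\vv^\circ_{j'},\\
\G_3&:=\q_0\odot\sum_{j=1}^T\vv^\circ_{j'}=\q_0\odot\K^{-1}(\q^\circ_{T+1}-\q^\circ_{2T+1}).
\end{align*}
For $l=1,2$, let $\hat\G_l$ be the same sum formed from $(\hat\q,\hat\vv)$, and let $\bar\G_l:=\EE[\hat\G_l\mid\calF]$. Define
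\[
\bm\zeta:=-\frac2T(\hat\G_1-\bar\G_1)+\frac2{\epsilon T}\K^{-1}(\hat\G_2-\bar\G_2),
\]
and let $\bm e$ be the remainder.

\emph{The remainder.} We use $\EE\|\bm a\odot\bm b\|_1\le\|\bm a\|_{L^2}\|\bm b\|_{L^2}$. Lemma~\ref{lem:moments} gives $\EE\|\G_3\|_1\le CN$ and
\begin{align*}
\EE\|\G_1-\hat\G_1\|_1&\le CN\sum_{t\le j}\rho^{j-t}(\varrho^{t-1}+\varrho^j)\le CN,\\
\EE\|\G_2-\hat\G_2\|_1&\le CN\sum_j(\varrho^j+\varrho^{j'})\le CN .
\end{align*}
By stationarity, $\bar\G_1=\sum_{r<T}(T-r)\bm c_r$, with $\bm c_r$ from~\eqref{eq:statgrad} at the current gain. Since $\|\bm c_r\|_1\le CN\rho^r$,
\[
\Bigl\|\bar\G_1-T\sum_{r\ge0}\bm c_r\Bigr\|_1\le\sum_{r\ge0}r\|\bm c_r\|_1\le CN .
\]
Because of the time reversal, the lags $j'-j=2T+1-2j$ in $\hat\G_2$ are distinct positive integers. So~\eqref{eq:cov} gives $\|\bar\G_2\|_1\le CN\sum_j\varrho^{2T+1-2j}\le CN$. Together with~\eqref{eq:statgrad}, these five bounds give $\EE\|\bm e\|_1\le CN/(\epsilon T)=CN/m^2$.

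\emph{The fluctuation.} Condition on $\calF$, and let $\bm\xi$ list all scalar innovations of $\hat\z$. Each coordinate of $\hat\G_1$ or $\hat\G_2$ has the form $(\bm U_1\bm\xi)^\top(\bm U_2\bm\xi)$, with operators $\bm U_1,\bm U_2:\ell_2\to\R^T$. For coordinate $i$ of $\hat\G_1$, the two vectors have entries $\hat v_{t-1,i}$ and $\sum_{j=t}^T(\A^{j-t}\hat\vv_j)_i$. For $\hat\G_2$ they have entries $\hat q_{t,i}$ and $\hat v_{t',i}$.

These operators are compositions of convolutions with summable kernels, coordinate restrictions and time reversal. By Young's inequality their norms are at most $C$. The matrix $\bm B:=\bm U_1^\top\bm U_2$ has rank at most $T$, so $\|\bm B\|_F^2\le CT$. By independence,
\begin{align*}
\operatorname{Var}(\bm\xi^\top\bm B\bm\xi)&=\sum_l(\EE\xi_l^4-1)B_{ll}^2+\sum_{l<r}(B_{lr}+B_{rl})^2\\
&\le C\|\bm B\|_F^2\le CT.
\end{align*}
The formula extends from finitely many innovations by truncation, since the linear forms converge in $L^4$. Summing over the buses gives $\EE\|\bm\zeta\|^2\le CN/(\epsilon^2T)=CN/m$.
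\end{proof}

\emph{Convergence of the gains.} We use the standard descent argument for smooth stochastic optimization~\cite{lan}. Put $\|\bm x\|_\lambda^2:=\sum_i\lambda_ix_i^2$, $\alpha:=4/m$ and $\kk^+:=\kk^{(m+1)}$. The optimality conditions of the projections give
\begin{multline*}
2\alpha\,\bm d^\top(\kk^+-\kk^\star)\\
\le\|\kk-\kk^\star\|_\lambda^2-\|\kk^+-\kk^\star\|_\lambda^2-\|\kk^+-\kk\|_\lambda^2 .
\end{multline*}
By Theorem~\ref{thm:convex}, $\bar J$ is $1$-strongly convex and $L$-smooth in this norm, with $L\le C$. Hence
\begin{multline*}
\bar J(\kk^+)-\bar J(\kk^\star)\le\nabla\bar J(\kk)^\top(\kk^+-\kk^\star)\\
+\tfrac L2\|\kk^+-\kk\|_\lambda^2-\tfrac12\|\kk-\kk^\star\|_\lambda^2 .
\end{multline*}
Insert $\nabla\bar J(\kk)=\bm d-\bm\zeta-\bm e$. The sides of $\calD$ have length at most $C$, so $|\bm e^\top(\kk^+-\kk^\star)|\le C\|\bm e\|_1$. Also $\EE[\bm\zeta^\top(\kk-\kk^\star)]=0$ and
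\[
|\bm\zeta^\top(\kk^+-\kk)|\le C\alpha\|\bm\zeta\|^2+\|\kk^+-\kk\|_\lambda^2/(4\alpha).
\]
For $m\ge m_0:=\lceil8L\rceil$, the total coefficient of $\|\kk^+-\kk\|_\lambda^2$ is nonpositive.

Let $\Delta_m:=\EE\bar J(\kk^{(m)})-\bar J(\kk^\star)\ge0$ and $D_m:=\EE\|\kk^{(m)}-\kk^\star\|_\lambda^2$. For $m\ge m_0$, Lemma~\ref{lem:error} now yields
\[
8\Delta_{m+1}+mD_{m+1}\le(m-4)D_m+CN/m^2 .
\]
Multiplying by $m^3$ and using $m^3(m-4)\le(m-1)^4$ gives
\[
8m^3\Delta_{m+1}+m^4D_{m+1}\le(m-1)^4D_m+CNm .
\]
This inequality telescopes. For $m\le m_0$ we use the trivial bounds $D_m,\Delta_m\le CN$. We conclude that, for all $M\ge1$,
\begin{equation}\label{eq:rates}
D_M\le\frac{CN}{M^2},\qquad\sum_{m=1}^Mm^3\Delta_m\le CNM^2 .
\end{equation}
This proves the first claim.

\emph{Cost regret.} Expand $\vv_t^\top\X^{-1}\vv_t$ using $\vv_t=\vv^\circ_t+\epsilon\bm u_t$. By Lemma~\ref{lem:moments}, the term quadratic in $\vv_t^\circ$ has mean at most $\EE V(\kk)+CN\varrho^t$, and the term quadratic in $\bm u_t$ has mean at most $CN\epsilon^2$. For the cross term, let $\bm B$ be $\calF$-measurable with $\|\bm B\|\le1$. Then~\eqref{eq:cov} and~\eqref{eq:coupling} give
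\[
|\EE[(\vv^\circ_t)^\top\bm B\vv^\circ_l]|\le CN(\varrho^{|t-l|}+\varrho^t+\varrho^l).
\]
We apply this to~\eqref{eq:u}, where $l=2T+1-j\le T<t$, and obtain
\begin{multline*}
\sum_{t=0}^{2T}|\EE[(\vv^\circ_t)^\top\X^{-1}\bm u_t]|\\
\le CN\sum_{T<j<t\le2T}\rho^{t-1-j}(\varrho^{t-T}+\varrho^{2T+1-j})\le CN .
\end{multline*}
Since $T\epsilon^2=m$, round $m$, or any initial part of it, contributes at most $3m^3\Delta_m+CNm$ to $\mathcal R_n$.

\emph{Action regret.} The vector $\q_{t+1}-\q_t+\K^\star\vv_t$ equals
\[
(\K^\star-\K)\bigl(\hat\vv_t+(\vv^\circ_t-\hat\vv_t)+\epsilon\bm u_t\bigr)-\epsilon\,\mathbf 1_{\{t>T\}}\K\vv^\circ_{2T+1-t}.
\]
By~\eqref{eq:cov}, $\EE[\hat v_{t,i}^2\mid\calF]\le C$ at every bus. The mean square of this vector is therefore at most $C(D_m+N\varrho^{2t}+N\epsilon^2)$. By~\eqref{eq:rates}, round $m$ contributes at most $CNm$ to $\mathcal A_n$.

If time $n-1$ falls in round $M$, then $M^4\le Cn$. Summing over $m\le M$ and using~\eqref{eq:rates} bounds both regrets by $CNM^2\le CN\sqrt n$. \hfill$\square$

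\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We begin with one bus. Use the family~\eqref{eq:family} with $\lambda=2F(\frac12)$, and compare $a_0=\frac12$ with $a_1=\frac12+\delta$, where $\delta=n^{-1/4}\le\frac14$. Below, $c_1,c_2$ are positive absolute constants.

\emph{The optimal gains differ.} By~\eqref{eq:F} and convexity, the optimal gain for $a_0$ is $k_0^\star=1$. For $a_1$, the derivative $\bar J_{a_1}'(1)=2F(a_0)-2F(a_1)$ is at least a constant multiple of $\delta$. The minimizer $k_1^\star$ is either an endpoint of $[\frac12,2]$ or a zero of $\bar J_{a_1}'$, which is Lipschitz by Theorem~\ref{thm:convex}. In both cases $|k_1^\star-1|\ge c_1\delta$. For $j=0,1$, set $Y_j:=\sum_{t<n}(q_{t+1}-q_t+k_j^\star v_t)^2$. On every record,
\begin{equation}\label{eq:separation}
2Y_0+2Y_1\ge c_1^2\delta^2\sum_{t<n}v_t^2 .
\end{equation}

\emph{Information requires deviation.} Let $P_j$ be the law of the record $(q_0,v_0,\dots,v_{n-1},q_n)$ under $a_j$, with expectation $\EE_j$. Put $\omega_t:=q_{t+1}-q_t+v_t$, so that $Y_0=\sum_{t<n}\omega_t^2$. Under parameter $a$, the record determines the process $w$ through
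\[
w^a_{-1}=-q_0,\qquad w^a_t=aw^a_{t-1}+v_t-(1-a)q_t .
\]
It follows that $q_{t+1}+w^a_t=\omega_t+a(q_t+w^a_{t-1})$, and so
\[
w^{a_1}_t-w^{a_0}_t=\sum_{l=0}^{t-1}(a_1^{t-l}-a_0^{t-l})\,\omega_l .
\]
The kernel satisfies $\sum_r(a_1^r-a_0^r)=\delta/((1-a_0)(1-a_1))\le8\delta$.

For $t\ge1$, the innovation $\xi^a_t=w^a_t-\frac54w^a_{t-1}+\frac38w^a_{t-2}$ equals $v_t$ minus a function of $(q_0,v_0,\dots,v_{t-1},q_t)$. Given this history, $v_t$ is therefore Gaussian with variance $1$ under both laws, and the two means differ by $|\xi^{a_1}_t-\xi^{a_0}_t|$. The law of $(q_0,v_0)$ and the policy are the same under both. The chain rule for relative entropy and Young's inequality give
\[
\mathrm{KL}(P_0\|P_1)=\frac12\EE_0\sum_{t=1}^{n-1}(\xi^{a_1}_t-\xi^{a_0}_t)^2\le\frac{(21\delta)^2}2\,\EE_0Y_0 .
\]

\emph{One of the two regrets is large.} Suppose that $\EE_0Y_0\le\gamma\sqrt n$ for a small absolute constant $\gamma$. By Pinsker's inequality, the total variation distance between $P_0$ and $P_1$ is then at most $0.1$. By Markov's inequality, $P_0(Y_0\le10\gamma\sqrt n)\ge0.9$.

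For $t\ge1$, the conditional probability that $|v_t|\ge\frac12$ exceeds $\frac12$. The Azuma--Hoeffding inequality thus gives $P_0(\sum_{t<n}v_t^2\ge n/16)\ge0.9$ for $n\ge n_0$. The two events hold together with $P_1$-probability at least $0.7$. On their intersection, \eqref{eq:separation} gives $Y_1\ge(c_1^2/32-10\gamma)\sqrt n$. Taking $\gamma$ small enough, we conclude that every policy satisfies
\begin{equation}\label{eq:onebus}
\EE_0Y_0+\EE_1Y_1\ge c_2\sqrt n .
\end{equation}

\emph{Many buses.} Connect $N$ buses directly to the slack bus, so that $\X$ is diagonal. Give each bus an independent copy of~\eqref{eq:family}, with its parameter drawn independently and uniformly from $\{a_0,a_1\}$. Every realization satisfies the hypotheses of the theorem, and both $\bar J$ and $\mathcal A_n$ are sums over the buses.

For each bus, a centralized policy induces a randomized one-bus policy, obtained by simulating the other buses internally. By~\eqref{eq:onebus}, the average of $\mathcal A_n$ over the parameters is at least $c_2N\sqrt n/2$. Some realization attains this bound. \hfill$\square$

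\end{document}
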